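# Maximum likelihood in topic models: a second order bias and the exact rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a topic model one observes $n$ independent multinomial vectors, each made of $N$ draws from a dictionary of $p$ words, whose cell probabilities factor as $AW$. The classical estimator of the word-topic matrix $A$ maximizes the likelihood jointly in $A$ and $W$. It is known as probabilistic latent semantic analysis, or Kullback–Leibler nonnegative matrix factorization. Fast moment-based substitutes attain the minimax rate $\sqrt{p/(nN)}$, up to logarithms, but the rate of the likelihood estimator itself has not been known.

We determine this rate for a bounded number of topics, in finite samples, and for documents that may be much shorter than the dictionary. Although $A$ and $W$ are not orthogonal parameters, the usual incidental parameter bias of order $1/N$ vanishes identically in regular topic models. A bias of order $1/N^2$ remains, and we compute it. The resulting rate is $\sqrt{p/(nN)}+N^{-2}$, so maximum likelihood is minimax optimal if and only if $n\lesssim pN^3$. When anchor words are scarce and documents omit topics, its error is instead at least of order $N^{-1/2}$, however large the corpus. It can be inconsistent for every fixed document length.

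**Keywords:** topic model, maximum likelihood, incidental parameters, parameter orthogonality, empirical likelihood, anchor words, minimax estimation

## 1 Introduction

### 1.1 Background

A topic model describes $n$ documents of $N$ words each, written with a dictionary of $p$ words. The count vectors are independent, with
$$Y_i=NX_i\sim \text{Multinomial}_p(N,\Pi_i),\qquad \Pi=AW. \tag{1}$$
The columns of the $p\times K$ matrix $A$ and of the $K\times n$ matrix $W$ are probability vectors. Both matrices are non-random, and $A$ is the target.

Hofmann (1999) proposed to maximize the likelihood of (1) over both factors. This is also the factorization of Lee and Seung (1999); see Gaussier and Goutte (2005). Likelihood maximization is hard in the worst case (Arora et al., 2012), so the theory has concentrated on moment and spectral methods. These exploit *anchor words*, which occur in one topic only. Bing, Bunea and Wegkamp (2020a), henceforth BBW, proved a minimax lower bound whose order is $\sqrt{p/(nN)}$ for bounded $K$. Their fast estimator, Top, attains it up to a logarithm under suitable conditions, without knowing $K$.

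This leaves open what is lost, or gained, by giving up the likelihood. Each document brings its own nuisance parameter, as in Neyman and Scott (1948), and Blei et al. (2003) pointed to this as a source of overfitting. Proposition 1 of BBW shows that $A$ and $W$ are orthogonal, in the sense of Cox and Reid (1987), exactly when
$$|\mathrm{supp}(A_{j\cdot})\cap \mathrm{supp}(W_i)|\le 1\qquad\text{for all } j,i. \tag{2}$$
This condition rarely holds. The general theory of incidental parameters (Hahn and Newey, 2004) suggests a bias of order $1/N$, and hence a loss of optimality once $n$ exceeds $pN$. We show that the truth is much better in regular models, and much worse when anchor words are scarce.

### 1.2 Outline and contributions

**The bias at the population level.** Section 3 studies the likelihood equations for $A$ when the weights of each document are fitted. Proposition 1 shows that their bias has no term of order $1/N$, and gives the next term in closed form. Proposition 2 shows that (2) is precisely the support condition under which this second term vanishes as well.

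**Estimation of $K$ and $A$.** Section 4 shows that a penalized likelihood selects $K$. Section 5 gives lower and upper bounds that hold for every global maximizer of the non-concave likelihood. The proofs are in the Supplement.

**Summary of new contributions.** We prove that

- in regular models, maximum likelihood has error $O(\sqrt{p/(nN)}+N^{-2})$, with no logarithmic factor (Theorem 7);
- both terms are necessary, so optimality ends at $n\asymp pN^3$ (Theorem 4 and Corollary 8);
- with scarce anchor words the error is at least of order $N^{-1/2}$, even under (2) (Theorem 5);
- the error can stay of constant order as $n\to\infty$, for every $N\ge2$ and $K\ge 2$ (Proposition 6).

### 1.3 Notation

Let $a_j\in\mathbb R^K$ be the $j$th row of $A$, let $h_j=\sum_kA_{jk}$, and let $b_j=a_j/h_j$. The anchor words of topic $k$ form the set $I_k$, whose mass is $\alpha_k=\sum_{j\in I_k}A_{jk}$. The remaining words form $J$. We put
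$$T=nN,\qquad M=n\vee N\vee p,\qquad \Lambda=p\log M+n\log N .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute entries. For a vector or matrix with $p$ rows, $\|\Delta\|^2=\sum_j|\Delta_j|^2/h_j$. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the number $\kappa$ introduced below.

## 2 Preliminaries

### 2.1 The likelihood estimators

For nonnegative $\pi\in\mathbb R^p$ and $\Pi'\in\mathbb R^{p\times n}$, let
$$\ell_i(\pi)=\sum_j (Y_{ji}\log\pi_j-N\pi_j),\qquad \ell(\Pi')=\sum_i\ell_i(\Pi'_i).$$
An *MLE* is any maximizer $(\hat A,\hat W)$ of $\ell(A'W')$ over pairs whose columns are probability vectors. An *anchored MLE* is any maximizer under the further constraint that $A'_{jl}=0$ for $j\in I_k$ and $l\ne k$. The sets $I_k$ may be supplied by any method that recovers them. We write $\hat\Pi=\hat A\hat W$.

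Normalizing a column of $\Pi'$ never decreases $\ell$. Both estimators therefore remain maximizers when the sum constraints are dropped. Rescaling a row then gives
$$\sum_i\hat\Pi_{ji}=\sum_iX_{ji}\qquad\text{for all } j. \tag{3}$$

The likelihood does not distinguish $(\hat A,\hat W)$ from $(\hat AR,R^{-1}\hat W)$. We therefore use, besides $\|\hat A-A\|_1$, the loss
$$\mathcal L(\hat A)=\inf_{R\in\mathbb R^{K\times K}}\|\hat AR-A\|_1 .$$
A lower bound on $\mathcal L$ cannot be repaired by any rotation of the fitted topics.

### 2.2 Main assumptions

**Assumption 1.** $K\ge2$ and $\min_jh_j\ge 1/(\kappa p)$. The matrices $n^{-1}WW^\top$ and $\Sigma_A=\sum_jb_ja_j^\top$ have smallest eigenvalue at least $1/\kappa$.

**Assumption 2.** For a sufficiently large $C_0=C_0(\kappa)$, we have $N\ge C_0$, $n\ge C_0\log M$ and $nN\ge C_0\,p\log^2M$.

**Assumption 3.** One of the following holds.

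- (a) $W_{ki}\ge1/\kappa$ for all $k,i$, and $\hat A$ is an MLE.
- (b) $\min_k\alpha_k\ge1/\kappa$, every nonzero $W_{ki}$ is at least $1/\kappa$, every nonzero $A_{jk}$ is at least $h_j/\kappa$, and $\hat A$ is an MLE.
- (c) $\min_k\alpha_k\ge1/\kappa$, $A_{jk}\ge h_j/\kappa$ for all $j\in J$ and all $k$, and $\hat A$ is an anchored MLE.

Assumption 1 is of the type used by Ke and Wang (2024b), and it implies $K\le\kappa$. Assumption 2 lets $N$ stay bounded while $n$ and $p$ grow.

We call a model *regular* if it satisfies Assumption 3. Case (b) allows both factors to be sparse, with unknown supports. Case (c) puts no further restriction on $W$, so it covers Dirichlet weights. Case (a) needs no anchor words. It also covers arbitrary weights when $A_{jk}\ge h_j/\kappa$ for all $j,k$. To see this, replace $(A,W)$ by $(AR,R^{-1}W)$, where $R=(1+K\delta)\mathbf I-\delta\mathbf 1\mathbf 1^\top$ and $\delta=1/(2\kappa)$, and enlarge $\kappa$.

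## 3 The bias of the likelihood equations at the population level

Consider one document, with weights $w$, word distribution $\pi=Aw$ and counts $Y$. Let $w^*$ maximize its likelihood when $A$ is known. The document contributes $\{Y_j/(a_j^\top w^*)-N\}w^*$ to the likelihood equation for row $j$. With $w$ in place of $w^*$, this has mean zero whenever $\pi_j>0$.

Let the columns of $Q$ be a basis of $\{v:\mathbf 1^\top v=0,\ \mathrm{supp}(v)\subseteq\mathrm{supp}(w)\}$. Put $\psi_j=Q^\top a_j/\pi_j$, and let $\psi=\psi_x$ for a random word $x\sim\pi$. Then $\mathbb E\psi=0$, and we choose $Q$ so that $\mathbb E\psi\psi^\top=\mathbf I$. Define
$$f(z)=|z|^2z-\mathbb E[\psi(\psi^\top z)^2].$$
Let $\beta$ be the unique function that differs from $f$ by an affine function and satisfies
$$\mathbb E[\beta(\psi)\psi^\top]=0,\qquad \mathbb E[\psi\psi^\top\beta(\psi)]=0. \tag{4}$$
The first equation determines the linear part, and the second then determines the constant. Finally, set
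$$r_j(w)=(Q-w\psi_j^\top)\,\beta(\psi_j), \tag{5}$$
with $r_j(w)=0$ if $\pi_j=0$ or if $w$ has only one nonzero entry.

**Proposition 1.** Let Assumptions 1 and 3 hold, and let $w$ be a column of $W$. Let $\pi_j>0$, and in case (c) let $j\in J$. Then $|r_j(w)|\lesssim1$ and, with $0/0=0$,
$$\frac1N\,\mathbb E\Big[\frac{Y_j\,w^*}{a_j^\top w^*}\Big]=w+\frac{r_j(w)}{N^2}+O(N^{-5/2}).$$

The size of the bias over the whole corpus is measured by the number $B\ge0$ given by
$$B^2=\sum_{j,k}A_{jk}(\bar r_{jk}-\theta_k)^2,\qquad \bar r_j=\frac1n\sum_ir_j(W_i),\qquad \theta_k=\sum_jA_{jk}\bar r_{jk}.$$

**Proposition 2.** Fix $W$, and fix a support for $A$ that gives every topic an anchor word. If (2) holds, then $B=0$ for every $A$ with this support. If (2) fails, then $B>0$ for Lebesgue almost every such $A$.

*Example 1.* Let $A$ have rows $(\frac12,0)$, $(0,\frac12)$, $(\frac38,\frac18)$, $(\frac18,\frac38)$, and let $w=(\frac12,\frac12)$. Then $\psi$ is uniform on $\sqrt{2/5}\,\{2,-2,1,-1\}$ and $\beta(z)=z^3-1.36z$. This gives $r_3(w)=(-0.192,\,0.576)$.

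*Remark 1 (Why the first order term vanishes).* When $w^*$ is interior, the gain from fitting the weights is $\max_\zeta\sum_jY_j\log(1+\zeta^\top\psi_j)$. This is the empirical likelihood statistic of Owen (1990). To first order its mean is half the dimension of $\psi$, whatever the law of $\psi$. First order overfitting therefore favors no topic matrix over another. The next term is governed by the Bartlett coefficient $\frac12\mathbb E|\psi|^4-\frac13|\mathbb E\psi^{\otimes3}|^2$ of DiCiccio, Hall and Romano (1991), whose gradient is $2f$. This explanation is not used in the proofs.

## 4 Estimation of the number of topics

Let $\hat\ell(K')$ be the maximum of $\ell$ over models with $K'$ topics. Let $\hat K$ maximize $\hat\ell(K')-C_1K'^2\Lambda$ over $1\le K'\le p$, where $C_1$ is the absolute constant of Lemma 10.

**Theorem 3.** Under Assumptions 1 and 2, $\hat K=K$ with probability at least $1-M^{-2}$.

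The three theorems below therefore remain valid when $K$ is unknown.

## 5 Estimation of the word-topic matrix

### 5.1 Lower bounds for maximum likelihood

**Theorem 4.** Let Assumptions 1–3 hold, and let $B\ge1/\kappa$. Then
$$\mathbb P\big\{\mathcal L(\hat A)\ge cN^{-2}\big\}\ge1-C\,pN^3/n .$$

The next theorem concerns anchor words of small total mass. The likelihood then gains by enlarging the simplex of topics, in order to absorb the noise of documents near its boundary. The anchor words are too rare to prevent this.

**Theorem 5.** Let Assumptions 1 and 2 hold, and let $n\ge p\log^2M$. Suppose that every topic has an anchor word, that $A_{jk}\ge h_j/\kappa$ for all $j\in J$ and all $k$, and that at least $n/\kappa$ documents satisfy $\min_kW_{ki}\le N^{-1/2}$. Put $\bar\alpha=\max_k\alpha_k$. There is $c_0=c_0(\kappa)\in(0,1]$ such that, with probability at least $1-CM^{-2}$:

1. if $\bar\alpha\le c_0/\sqrt N$, every anchored MLE has $\|\hat A-A\|_1\ge c/\sqrt N$;
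2. if $\bar\alpha\le c_0/(N\log N)$, the same holds for every MLE and every ordering of its columns.

The last lower bound covers all document lengths and any number of topics.

**Proposition 6.** Let $K,N\ge2$ and $0<\alpha\le1/2$. Let every document have a single topic, and let
$$A=\begin{bmatrix}\alpha\,\mathbf I_K\\ \frac{1-\alpha}{2}\big(\mathbf I_K+K^{-1}\mathbf 1\mathbf 1^\top\big)\end{bmatrix}.$$
Put $q=1$ if $N\le K/2$, and $q=4^{-N}$ otherwise. Suppose that
$$-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)<q/10 .$$
Then, with probability tending to one as $n\to\infty$, every MLE and every anchored MLE has $\max_k\|\hat A_{\cdot k}-A_{\cdot k}\|_1>1/5$, for every ordering of its columns.

For $K\ge2N$ one may take $\alpha=1/100$.

### 5.2 Upper bounds for maximum likelihood

**Theorem 7.** Under Assumptions 1–3,
$$\mathbb E\,\mathcal L(\hat A)\lesssim\sqrt{\frac p{nN}}+\frac1{N^2}.$$
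In case (c), the same bound holds for $\mathbb E\|\hat A-A\|_1$.

**Corollary 8 (The exact rate).** Fix $K\ge2$. Let $\kappa$ be large enough in terms of $K$, let $p\ge\kappa$, and let Assumption 2 hold. Let $\mathcal P$ be the set of pairs $(A,W)$ allowed by Assumptions 1 and 3(c), and give all estimators the anchor sets. Then the minimax risk and the risk of the anchored MLE satisfy
$$\inf_{\check A}\sup_{\mathcal P}\mathbb E\|\check A-A\|_1\asymp\sqrt{\frac p{nN}},\qquad \sup_{\mathcal P}\mathbb E\|\hat A-A\|_1\asymp\sqrt{\frac p{nN}}+\frac1{N^2}.$$
The two rates agree if and only if $n\lesssim pN^3$.

*Remark 2 (Scope).* The results concern global maximizers, and we do not claim that the EM algorithm finds one. We do not track the dependence of the constants on $\kappa$. Theorem 5 is a lower bound only. For sparse weights, anchor masses between $N^{-1/2}$ and a constant are not covered.

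#### 5.2.1 Comparison with existing results

Rates of order $\sqrt{p/(nN)}$, up to logarithms, are known for moment and spectral estimators. See BBW, Bing et al. (2020b), Wu et al. (2023), Ke and Wang (2024a, 2024b) and Fan et al. (2026). Theorem 5 shows that such estimators can be far more accurate than the likelihood. Take balanced single-topic documents, word frequencies of order $1/p$, one anchor word per topic, and $Cp\log^2M\le N\le cp^2$. By Corollary 8 of BBW, Top then beats the anchored MLE by a factor of order at least $\sqrt{n/(p\log M)}$.

The closest likelihood results treat other estimators. Bing et al. (2022) study the weights of one document for a given $A$, and show that their MLE can have exact zeros. That phenomenon also appears in our proof of Proposition 1. Chen et al. (2023) integrate $W$ out, and obtain a rate of order $N^{-1/2}$ up to logarithms. For the joint MLE, the entropy method of Wong and Shen (1995) gives only $\sqrt{\Lambda/T}$, which always exceeds $N^{-1/2}$. It serves as our first localization step. We know of no earlier sharp rate for the joint MLE.

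For parameters of fixed dimension, the range $n=o(N^3)$ is usually reached only after the likelihood or the score has been adjusted (Li et al., 2003; Sartori, 2003). Regular topic models need no adjustment.

# Supplement

## A Proofs of Section 3

### Proof of Proposition 1

Let $x_1,\dots,x_N$ be the words of the document. We fix the following notation.

- In cases (a) and (b), put $\mathcal J=\{j:\pi_j>0\}$, $\mathcal K=\mathrm{supp}(w)$ and $\chi_k=0$.
- In case (c), put $\mathcal J=J$, $\mathcal K=\{1,\dots,K\}$ and $\chi_k=\sum_{j\in I_k}X_j$.

In all cases $\pi_j\asymp h_j$ on $\mathcal J$, so $s_j=a_j/\pi_j$ is bounded there.

Let $m$ list the centered sample means, over the $N$ words, of the entries of
$$s_x^{\otimes r}1\{x\in\mathcal J\}\quad(1\le r\le5),\qquad b_xb_x^\top1\{x\in\mathcal J\},\qquad 1\{x\in I_k\}\quad(k\le K).$$
Call the document *good* if $|m|\le\varepsilon$, and *bad* otherwise. Here $\varepsilon=\varepsilon(\kappa)$ is a small constant, fixed in Lemma 13. Hoeffding's inequality gives, even conditionally on one or two of the words,
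$$\mathbb P(\text{bad})\lesssim e^{-cN},\qquad \mathbb E|m|^r\lesssim N^{-r/2}\quad(r\le5). \tag{6}$$

*Step 1: the fitted weights.* Define
$$\lambda(v)=\mathbf 1-\sum_{j\in\mathcal J}\frac{X_ja_j}{a_j^\top v},\qquad \lambda^\circ=\sum_{j\notin\mathcal J}a_j .$$
Then $\lambda(v)=\lambda^\circ+O(|m|+|v-w|)$ near $w$. Consider the system
$$v_k\lambda_k(v)=\chi_k\quad(k\in\mathcal K),\qquad v_k=0\quad(k\notin\mathcal K). \tag{7}$$
For $X=\pi$ it is solved by $v=w$. Its Jacobian on $\mathcal K$ is then $\mathrm{diag}(\lambda^\circ)+\mathrm{diag}(w)F$, where $F=\sum_{j\in\mathcal J}a_ja_j^\top/\pi_j$.

This Jacobian has a bounded inverse. In cases (a) and (b), we have $\lambda^\circ=0$, $w\ge1/\kappa$ and $F\succeq\Sigma_A$ on $\mathcal K$. In case (c), it equals $\mathrm{diag}(\alpha)(\mathbf I+V^2F)$ with $V^2=\mathrm{diag}(w_k/\alpha_k)$, and
$$(\mathbf I+V^2F)^{-1}=\mathbf I-V(\mathbf I+VFV)^{-1}VF .$$

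Put $e=v-w$ and expand $1/(1+s_j^\top e)$ to fourth order. Then (7) takes the form
$$e=P_1(m)+P_2(m,e)+O(|e|^5).$$
Here $P_1$ is linear, $P_2$ is a polynomial whose terms have degree at least two, and all coefficients are bounded. For a good document, Brouwer's theorem gives a solution with $|e|\lesssim|m|$.

This solution is nonnegative and satisfies the Kuhn–Tucker conditions. In cases (a) and (b), $v_k>0$ and $\lambda_k=0$ on $\mathcal K$, while $\lambda_k\ge\alpha_k/2$ off $\mathcal K$. In case (c), $\lambda_k\ge\alpha_k/2$ and $v_k=\chi_k/\lambda_k$. By concavity, the solution maximizes the likelihood.

It is the only maximizer. Indeed, all maximizers give the same probabilities to the observed words, and hence have the same $\lambda$. This settles case (c). In cases (a) and (b) it forces them to vanish off $\mathcal K$, and the observed rows of a good document span $\mathbb R^{\mathcal K}$.

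Thus, for a good document, $w^*$ solves (7) and $|w^*-w|\lesssim|m|$, with a constant free of $\varepsilon$.

*Step 2: a uniform expansion.* Substituting the equation for $e$ into itself repeatedly, we find for good documents
$$\frac{\pi_jw^*}{a_j^\top w^*}=w+P(m)+O(|m|^5).$$
The polynomial $P$ has degree four, no constant term, and bounded coefficients that do not depend on $N$.

By symmetry, the left side of Proposition 1 is the mean of this quantity given $x_1=j$. Given $x_1$, the vector $Nm$ is a fixed bounded vector plus a sum of $N-1$ independent copies of a bounded centered vector. So the mean of $P(m)$ is a polynomial in $1/N$, with bounded coefficients and no constant term.

If word $j$ occurs, the Kuhn–Tucker conditions give $A_{jk}\le Na_j^\top w^*$ for all $k$. Bad documents therefore contribute $O(Ne^{-cN})$. Whether or not they are included, the left side of Proposition 1 equals
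$$w+\rho_1/N+\rho_2/N^2+O(N^{-5/2}),$$
where $\rho_1,\rho_2$ are bounded and do not depend on $N$.

*Step 3: the coefficients.* To identify $\rho_1$ and $\rho_2$, fix $A$ and $w$ and let $N\to\infty$. In this step only, constants may depend on $A$ and $w$. For good documents, (7) gives $\mathrm{supp}(w^*)\subseteq\mathrm{supp}(w)$. We may therefore assume that $w$ has at least two nonzero entries.

Let $\mathcal E$ be the event that $|X-\pi|$ is below a small constant. Its complement has exponentially small probability, also given $x_1$. On $\mathcal E$ we have $w^*=w+Q\zeta$, where
$$\sum_{t=1}^N\frac{\psi_{x_t}}{1+\zeta^\top\psi_{x_t}}=0,\qquad \frac{\pi_jw^*}{a_j^\top w^*}=w+(Q-w\psi_j^\top)\frac{\zeta}{1+\zeta^\top\psi_j}. \tag{8}$$
Write $z=\psi_j$ and $\beta_N(j)=\mathbb E[1_{\mathcal E}\,\zeta/(1+\zeta^\top z)\mid x_1=j]$. We must show that $N^2\beta_N(j)\to\beta(z)$.

Multiplying the first equation in (8) by $\zeta^\top$ and using symmetry gives $\mathbb E[\beta_N(x)\psi^\top]=0$. That equation also implies
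$$\sum_t\frac{\psi_{x_t}\psi_{x_t}^\top\zeta}{1+\zeta^\top\psi_{x_t}}=\sum_t\psi_{x_t},$$
so $\mathbb E[\psi\psi^\top\beta_N(x)]$ is exponentially small. These are the conditions (4). It is therefore enough to prove that $N^2\beta_N\equiv f$, where $\equiv$ denotes equality up to an affine function of $z$ and an error $O(N^{-1/2})$.

Let $m_r$ be the centered sample mean of $\psi^{\otimes r}$. Put $\mu(u)=\mathbb E[\psi\psi^\top(\psi^\top u)]$ and $D=m_2-\mu(m_1)$. Solving (8) order by order gives $\zeta=\zeta_1+\dots+\zeta_4+O(|X-\pi|^5)$, where $\zeta_r$ is homogeneous of degree $r$ in the centered means. Explicitly,
$$\zeta_1=m_1,\qquad \zeta_2=-Dm_1,\qquad \zeta_3=D^2m_1-\mu(m_1)Dm_1+m_3(m_1,m_1)-(\mathbb E\psi^{\otimes4})(m_1,m_1,m_1).$$

Given $x_1=j$, each centered mean is a mean-zero part, whose law does not depend on $z$, plus a shift. With $D_z=zz^\top-\mu(z)$, the shifts of $m_1$, $D$ and $m_3$ are
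$$z/N,\qquad (D_z-\mathbf I)/N,\qquad (z^{\otimes3}-\mathbb E\psi^{\otimes3})/N .$$
Note that $f(z)=D_zz$. The mean-zero part of $m_1$ has covariance $\mathbf I/N+O(N^{-2})$, and it is uncorrelated with that of $D$.

Up to $O(N^{-3})$, the conditional mean of a monomial in the centered means depends on $z$ as follows.

- A quadratic monomial depends on $z$ through the product of the two shifts.
- A cubic monomial depends on $z$ through one shift times the covariance of the other two factors.
- A quartic monomial does not depend on $z$. Its mean is the sum, over pairings, of products of covariances.

Hence $N^2\mathbb E\zeta_1\equiv N^2\mathbb E\zeta_4\equiv0$, $N^2\mathbb E\zeta_2\equiv-f(z)$ and $N^2\mathbb E\zeta_3\equiv-\mu(z)z+|z|^2z=f(z)$. The same rules give
$$\begin{aligned}
N^2\mathbb E\,\zeta&\equiv0, & N^2\mathbb E\,\zeta(\zeta^\top z)&\equiv(zz^\top-2D_z)z,\\
N^2\mathbb E\,\zeta(\zeta^\top z)^2&\equiv\mu(z)z+3|z|^2z,\qquad & N^2\mathbb E\,\zeta(\zeta^\top z)^3&\equiv3|z|^2z .
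\end{aligned}$$
In the third relation, the terms with one factor $\zeta_2$ drop out, because every pairing matches $D$ with $m_1$. The alternating sum of the four relations is $2f(z)-|z|^2z+\mu(z)z=f(z)$. Hence $\rho_1=0$ and $\rho_2=r_j(w)$. ∎

### Proof of Proposition 2

By (5), $r_j(w)$ is supported in $\mathrm{supp}(w)$ and $a_j^\top r_j(w)=0$. If the supports of $a_j$ and $w$ share at most one index, it follows that $A_{jk}r_{jk}(w)=0$ for all $k$. This proves the first claim. It also shows that $\bar r_{jk}=0$ for $j\in I_k$. Hence $B=0$ only if $\bar r_{jk}=0$ whenever $A_{jk}>0$.

Suppose now that $\mathcal S=\mathrm{supp}(a_j)$ and $\mathrm{supp}(W_1)$ share two indices, one of them $k$. The function $A\mapsto\bar r_{jk}$ is real analytic on the convex set of topic matrices with the given support. It suffices to show that it is not identically zero.

Let row $j$ equal $ta$ with $t\to0$, while the other rows converge to a topic matrix with their prescribed support. The limit has rank $K$, because of the anchor words. Then $\bar r_{jk}$ converges to a rational function of $a\in\mathbb R^{\mathcal S}$. It is obtained by putting $\psi_j=Q_i^\top a/(a^\top W_i)$ in (5) for each document whose support meets $\mathcal S$.

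Let $a$ approach a generic point $a^\circ$ of the hyperplane $a^\top W_1=0$. Terms with $W_i^\top a^\circ\ne0$ stay bounded. For the other terms, $W_i$ is proportional to $W_1$ on $\mathcal S$, so $W_{ki}>0$. Moreover $Q_i^\top a^\circ\neq0$, since otherwise $a^\circ$ would vanish on $\mathrm{supp}(W_i)$. Each such term behaves like $-W_{ki}|\psi_j|^4\to-\infty$. The rational function is therefore nonzero, and so it is nonzero at some positive $a$. ∎

## B Bounds on the stochastic errors

Put $\eta=1/N+(\log M)/n+p(\log^2M)/T$. Under Assumption 2, both $\eta$ and $\Lambda/T$ are as small as we wish.

**Lemma 9.** Let Assumptions 1 and 2 hold, and let $(\phi_{ji})$ be a non-random array with $|\phi_{ji}|\le1$. With probability at least $1-CM^{-2}$,
$$\Big|\sum_i(Y_{ji}-N\Pi_{ji})\phi_{ji}\Big|\lesssim\sqrt{Th_j\log M}\lesssim\sqrt\eta\,Th_j\qquad\text{for all }j, \tag{9}$$
$$\sum_i\Big\{\sum_j(X_{ji}-\Pi_{ji})\phi_{ji}\frac{u_j}{h_j}\Big\}^2\lesssim\eta\,n\|u\|^2\qquad\text{for all }u\in\mathbb R^p. \tag{10}$$

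*Proof.* Since $\Pi_{ji}\le h_j$, (9) is Bernstein's inequality for the $T$ independent words.

For (10), let $z_i$ have entries $(X_{ji}-\Pi_{ji})\phi_{ji}/\sqrt{h_j}$, so that $\mathbb Ez_iz_i^\top\preceq\mathbf I/N$. By Bernstein's inequality, $X_{ji}\le2h_j+C(\log M)/N$ for all $i,j$, with probability at least $1-M^{-2}$. On that event,
$$|z_i|^2\le1+\max_jX_{ji}/h_j\le L:=C\{1+p(\log M)/N\}.$$

We use the matrix Chernoff inequality (Tropp, 2012). Consider independent positive semidefinite $p\times p$ matrices of norm at most $L$, whose expected sum has norm at most $\nu$. Their sum has norm above $t\ge\nu$ with probability at most $p(e\nu/t)^{t/L}$. Apply this to $z_iz_i^\top1\{|z_i|^2\le L\}$, with $\nu=n/N$ and $t=e^2\nu+3L\log M\lesssim\eta n$. ∎

The diagonal of $n^{-1}WW^\top$ shows that $n^{-1}\sum_iW_{ki}\ge1/\kappa$. Hence (9) implies
$$\sum_iY_{ji}\asymp Th_j\qquad\text{for all }j. \tag{11}$$

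Let $H_i^2(\Pi')=\sum_j(\sqrt{\Pi'_{ji}}-\sqrt{\Pi_{ji}})^2$. If $\Pi_i'$ is a probability vector, then $\|\Pi'_i-\Pi_i\|_1\le2H_i(\Pi')$.

**Lemma 10.** There is an absolute constant $C_1$ such that, with probability at least $1-M^{-2}$, every topic model $\Pi'$ with any number $K'$ of topics satisfies
$$\ell(\Pi')-\ell(\Pi)\le-\frac N2\sum_iH_i^2(\Pi')+C_1K'\Lambda .$$

*Proof.* Round the entries of $A'$ up to multiples of $1/(pT)$, and those of $W'$ up to multiples of $1/(K'N)$. The product $\Pi^+$ dominates $\Pi'$ and has column sums at most $1+3/N$. It takes at most $(pT+1)^{pK'}\{e(N+2)\}^{nK'}$ values. For each value,
$$\mathbb E\prod_{i,j}\big(\Pi^+_{ji}/\Pi_{ji}\big)^{Y_{ji}/2}=\prod_i\Big(\sum_j\sqrt{\Pi^+_{ji}\Pi_{ji}}\Big)^N\le\exp\Big\{\frac{3n}2-\frac N2\sum_iH_i^2(\Pi^+)\Big\}.$$
Apply Markov's inequality and a union bound over $\Pi^+$ and $K'$. Finally, use $H_i^2(\Pi')\le2H_i^2(\Pi^+)+6/N$. ∎

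We next define the score $S\in\mathbb R^{p\times K}$ of the good documents, by
$$S_j=\sum_{i\text{ good}:\ j\in\mathcal J_i}\Big(\frac{Y_{ji}}{a_j^\top w_i^*}-N\Big)w_i^* .$$
In case (c), for $j\in I_k$, we instead put $S_{jk}=\sum_{i\text{ good}}(Y_{ji}/A_{jk}-Nw^*_{ki})$ and let the rest of the row be zero. Whenever $A_{jk}>0$, the entry $S_{jk}$ is the partial derivative of $\sum_{i\text{ good}}\ell_i(Aw_i^*)$ in $A_{jk}$. Let $Z^2=\sum_jh_j|S_j-\mathbb ES_j|^2$.

**Lemma 11.** Under Assumptions 1 and 3, $\mathbb EZ^2\lesssim pT$ and $\max_j|\mathbb ES_j|\lesssim T/N^2$. If $A_{jk}>0$, then
$$\mathbb ES_{jk}=TN^{-2}\{\bar r_{jk}-\theta_k+O(N^{-1/2})\}.$$

*Proof.* For a good document, (7) reads
$$w_k^*=\chi_k+\sum_{j\in\mathcal J}A_{jk}\frac{X_jw_k^*}{a_j^\top w^*}.$$
Proposition 1, restricted to good documents as in Step 2, therefore gives
$$\mathbb E[1_{\rm good}\,w_k^*]=w_k+N^{-2}\sum_jA_{jk}r_{jk}(w)+O(N^{-5/2}).$$
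Words outside $\mathcal J$ add nothing to this sum, because $A_{jk}r_{jk}(w)=0$ for them. Subtracting this expansion from that of Proposition 1 gives the claims on $\mathbb ES$. Two cases need a comment. In case (b), a document with $j\notin\mathcal J$ and $A_{jk}>0$ has $w_k=0$, so it contributes to neither $\bar r_{jk}$ nor $\theta_k$. For an anchor word in case (c), (6) gives $\mathbb E[1_{\rm good}Y_j]/A_{jk}=N\{w_k+O(e^{-cN})\}$.

The contribution of one document to $S_j$ differs by $O\{(Y_j/h_j+N)|m|\}$ from the same expression with $w$ in place of $w^*$ and no restriction to good documents. The latter has second moment $O(N/h_j)$. Expanding $Y_j^2$ over pairs of positions and using (6), we get $\mathbb E[Y_j^2|m|^2]\lesssim h_j+Nh_j^2$. Each document thus contributes variance $O(N/h_j)$. Summing over documents and words gives $\mathbb EZ^2\lesssim pT$. ∎

From now on we work on the event of Lemma 10, intersected with the events of Lemma 9 for the boundedly many arrays used below. Its probability is at least $1-CM^{-2}$.

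## C Proof of Theorem 3

The matrix $U_0=\Sigma_A^{-1}(b_1,\dots,b_p)$ satisfies $U_0A=\mathbf I$ and $|U_0y|\lesssim\|y\|_1$.

If $K'<K$, then $U_0\Pi'$ has rank less than $K$. Therefore
$$\sum_iH_i^2(\Pi')\gtrsim\sum_i|U_0\Pi_i'-W_i|^2\ge n/\kappa .$$
Since $\hat\ell(K)\ge\ell(\Pi)$, Lemma 10 gives $\hat\ell(K')-\hat\ell(K)\le-cT+C_1K\Lambda<-C_1K^2\Lambda$.

If $K'>K$, it gives $\hat\ell(K')-\hat\ell(K)\le C_1K'\Lambda<C_1(K'^2-K^2)\Lambda$. Only the event of Lemma 10 was used. ∎

## D Proofs of Section 5

### D.1 Localization and the basic inequality

Assumptions 1–3 are in force in D.1 and D.2. In case (a), put $U=U_0$. In cases (b) and (c), put $(Uy)_k=\sum_{j\in I_k}y_j/\alpha_k$. In all cases,
$$UA=\mathbf I,\qquad |Uy|\lesssim\|y\|_1\lesssim\|y\|,\qquad \|Av\|\lesssim|v| .$$

**Lemma 12.** The matrix $U\hat A$ is invertible. Put $\tilde W=U\hat\Pi$ and $\tilde A=\hat A(U\hat A)^{-1}=A+\Delta$. Then $\hat\Pi=\tilde A\tilde W$, and
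$$U\Delta=0,\qquad |\tilde W_i|\lesssim1,\qquad |\Delta_j|\lesssim h_j,\qquad \|\Delta\|^2\lesssim\Lambda/T,\qquad \mathcal L(\hat A)\asymp\|\Delta\|_1 .$$

*Proof.* Since $\ell(\hat\Pi)\ge\ell(\Pi)$, Lemma 10 gives $n^{-1}\sum_iH_i^2(\hat\Pi)\lesssim\Lambda/T$. Also $|\tilde W_i-W_i|\lesssim H_i(\hat\Pi)$. Hence $\tilde W_i$ is bounded and $n^{-1}\tilde W\tilde W^\top\succeq\mathbf I/(2\kappa)$. As $\tilde W=(U\hat A)\hat W$, the matrix $U\hat A$ is invertible, and $U\tilde A=\mathbf I$.

The numbers $\hat\Pi_{ji}=\tilde a_j^\top\tilde W_i$ are nonnegative. By (3) and (11),
$$|\tilde a_j|^2\lesssim\frac1n\sum_i\hat\Pi_{ji}^2\lesssim|\tilde a_j|\,\frac1n\sum_i\hat\Pi_{ji}\lesssim|\tilde a_j|\,h_j .$$
So $|\Delta_j|\lesssim h_j$ and $\hat\Pi_{ji}\lesssim h_j$. It follows that $\|\hat\Pi_i-\Pi_i\|\lesssim H_i(\hat\Pi)$. The identity $\Delta\tilde W=\hat\Pi-\Pi-A(\tilde W-W)$ now bounds $\|\Delta\|$.

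Clearly $\mathcal L(\hat A)\le\|\Delta\|_1$. Conversely, every $\hat AR-A$ has the form $\Delta+\tilde AE$. Applying $U$ to it returns $E$. Hence $\|\tilde AE\|_1\lesssim\|\hat AR-A\|_1$, and so $\|\Delta\|_1\lesssim\|\hat AR-A\|_1$. ∎

The key step compares the maximum of the likelihood with its value at $(A,w^*)$, rather than at $(A,W)$. This removes the gain of order $n$ that comes from fitting the weights. Let
$$G=\ell(\hat\Pi)-\sum_i\ell_i(Aw_i^*)\ge0,$$
and let $n_b$ be the number of bad documents.

**Lemma 13.** $G\le\langle S,\Delta\rangle-cT\|\Delta\|^2+CNn_b$.

*Proof. Bad documents.* Each contributes at most $CN$ to $G$. In cases (a) and (b), use $\ell_i(Aw_i^*)\ge\ell_i(\Pi_i)$ and the bound $\hat\Pi_{ji}\lesssim\Pi_{ji}$ for observed words. In case (c), use $\ell_i(Aw_i^*)\ge\ell_i(A\tilde W_i)$ and the entrywise bounds $0\le\tilde A\lesssim A$ and $\tilde W_i\ge0$.

*One good document.* Put
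$$\pi^*=Aw^*,\qquad v=\tilde W_i-w^*,\qquad y=\hat\Pi_i-\pi^*=\Delta\tilde W_i+Av .$$
For $j\in\mathcal J$, we have $\pi_j^*\asymp h_j$, and $u=y_j/\pi_j^*$ lies in $[-1,C]$. On that interval $\log(1+u)\le u-cu^2$. The words in $\mathcal J$ therefore contribute at most
$$g^\top w^*+g^\top v+N\{\lambda^\circ-\lambda(w^*)\}^\top v-c\sum_{j\in\mathcal J}Y_j\frac{y_j^2}{h_j^2},\qquad g=\sum_{j\in\mathcal J}\Big(\frac{Y_j}{\pi_j^*}-N\Big)\Delta_j . \tag{12}$$

In cases (a) and (b), the other words have $Y_j=\pi_j^*=0$. They contribute $-N\sum_{j\notin\mathcal J}y_j$, where $0\le y_j\lesssim h_j$. The vector $\lambda^\circ-\lambda(w^*)$ vanishes on $\mathcal K$ and is $O(\varepsilon)$ elsewhere. For $k\notin\mathcal K$, the set $I_k$ is disjoint from $\mathcal J$, and $v_k=\sum_{j\in I_k}y_j/\alpha_k$. For small $\varepsilon$, these words and the third term of (12) together give at most $-cN\sum_{j\notin\mathcal J}y_j^2/h_j$.

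In case (c), $\tilde A$ obeys the anchor constraints and $\sum_{j\in I_k}\Delta_{jk}=0$. The words in $I_k$ contribute
$$\sum_{j\in I_k}Y_j\log(1+\Delta_{jk}/A_{jk})+N\chi_k\log(\tilde W_{ki}/w_k^*)-N\alpha_kv_k .$$
The first sum is at most $\sum_{j\in I_k}\{(Y_j/A_{jk}-Nw_k^*)\Delta_{jk}-cY_j\Delta_{jk}^2/h_j^2\}$. Add the other two terms to the $k$th summand of the third term of (12), and use (7). The result is
$$-N\lambda_k(w^*)\big\{w_k^*\log(w_k^*/\tilde W_{ki})-w_k^*+\tilde W_{ki}\big\}\le-cNv_k^2 .$$

Summing over good documents, we obtain
$$G\le\langle S,\Delta\rangle+\sum_ig_i^\top v_i-c\sum_iq_i+CNn_b,$$
where
$$q_i=\sum_{j\in\mathcal J}Y_j\frac{y_j^2}{h_j^2}+\begin{cases}N\sum_{j\notin\mathcal J}y_j^2/h_j&\text{in cases (a), (b)},\\[2pt] N|v|^2+\sum_{j\notin J}Y_j|\Delta_j|^2/h_j^2&\text{in case (c)}.\end{cases}$$

*Negligible terms.* Put $d=\|\Delta\|$ and $\rho^2=nd^2+\sum_{i\text{ good}}|v_i|^2$. Call a quantity negligible if it is $O\{(\varepsilon+d+\sqrt\eta)N\rho^2+Nn_b\}$, with a constant free of $\varepsilon$.

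Let $R_i=\sum_jX_{ji}|\Delta_j|^2/h_j^2$. By (11), and by (10) with $u_j=|\Delta_j|^2/h_j\lesssim|\Delta_j|$,
$$\sum_iR_i\lesssim nd^2,\qquad \sum_i(R_i-d^2)_+^2\lesssim\eta nd^2 . \tag{13}$$
We make three simplifications.

First, replacing $\pi_j^*$ by $\Pi_{ji}$ changes $g_i$ by $O(\varepsilon N\sqrt{R_i})$. By (10) and (13), $\sum_i|g_i|^2\lesssim(\eta+\varepsilon^2)N^2nd^2$. So $\sum_ig_i^\top v_i$ is negligible.

Second, let $y^\circ=\Delta W_i+Av$. Then $|y_j-y_j^\circ|\lesssim|\Delta_j|(|v|+\varepsilon)$ and $y_j^2\ge(y_j^\circ)^2/2-(y_j-y_j^\circ)^2$. We may thus replace $y_j^2$ by $(y_j^\circ)^2/2$ in $\sum_iq_i$, at a cost of order
$$N\sum_i(R_i+d^2)(|v_i|^2+\varepsilon^2).$$
This is negligible, by (13) and $|v_i|\lesssim1$.

Third, replace $Y_j$ by $N\Pi_{ji}$ in the first sum of $q_i$. Expanding $(y_j^\circ)^2$ gives three errors, each of them negligible.

- The error quadratic in $\Delta$ is $O(\sqrt\eta\,Td^2+Nn_b)$, by (9).
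- The mixed error is $O(\sqrt\eta\,N\rho^2)$, by (10) and the Cauchy–Schwarz inequality.
- The error quadratic in $v_i$ is $O(\varepsilon N\rho^2)$, because $m$ contains the centered mean of $b_xb_x^\top1\{x\in\mathcal J\}$.

*Curvature.* Recall that $\Pi_{ji}\gtrsim h_j$ on $\mathcal J$. In cases (a) and (b), what remains of $q_i$ is at least $cN\|y^\circ\|^2$. Since $v=Uy^\circ$, this is at least $cN(|v|^2+\|\Delta W_i\|^2)$.

In case (c), the term $N|v|^2$ gives the same bound with $\Delta$ restricted to the rows in $J$. By (11), the anchor terms add up to at least $cT\sum_{j\notin J}|\Delta_j|^2/h_j-CNn_b$.

Assumption 1 now shows that, in all cases, $\sum_iq_i\ge cN\rho^2$ up to a negligible quantity. Choose $\varepsilon$ small, and then $C_0$ large, so that $d$ and $\eta$ are small. ∎

### D.2 Proofs of Theorems 7 and 4 and of Corollary 8

Lemmas 11 and 13 give
$$0\le G\le Z\|\Delta\|+CTN^{-2}\|\Delta\|_1-cT\|\Delta\|^2+CNn_b . \tag{14}$$

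*Proof of Theorem 7.* Since $\|\Delta\|_1\lesssim\|\Delta\|$, (14) implies
$$\mathcal L(\hat A)\lesssim\|\Delta\|\lesssim Z/T+N^{-2}+\sqrt{n_b/n}.$$
We have $\mathbb EZ\lesssim\sqrt{pT}$ and $\mathbb En_b\lesssim ne^{-cN}$. The losses are bounded, and the exceptional event has probability $O(M^{-2})=O(1/T)$. This proves the first claim. In case (c), $\hat A$ is obtained by normalizing the columns of $A+\Delta$, so $\|\hat A-A\|_1\le2\|\Delta\|_1$. ∎

*Proof of Theorem 4.* By (14) and Lemma 12,
$$G\lesssim Z^2/T+TN^{-2}\mathcal L(\hat A)+Nn_b . \tag{15}$$
For a lower bound on $G$, keep the weights $w_i^*$ and use the competitor
$$A'_{jk}=A_{jk}\{1+t(\bar r_{jk}-\theta_k)\},\qquad t=c_1N^{-2}.$$
It is a topic matrix with the support of $A$. It changes every fitted probability by a factor $1+O(t)$. By Lemma 11,
$$G\ge tTN^{-2}(B^2-CN^{-1/2})-CtZ-CTt^2-CNn_b .$$
Choose $c_1$ small, and then $c_2$ small. On the event
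$$\{Z\le c_2T/N^2,\ n_b\le c_2n/N^4\},$$
we get $G\gtrsim T/N^4$, and (15) yields $\mathcal L(\hat A)\gtrsim N^{-2}$. By Chebyshev's inequality, this event fails with probability
$$O(pN^4/T+N^8e^{-cN}/n)=O(pN^3/n).\qquad∎$$

*Proof of Corollary 8.* The minimax lower bound of order $\sqrt{p/T}$ is Theorem 6 of BBW. Its proof uses almost single-topic documents and topics that are nearly uniform on their supports. These models belong to $\mathcal P$ when about half of the words are anchor words.

For the minimax upper bound we use the estimator of BBW with pooled anchor words. Let $P$ be the $K\times p$ indicator matrix of the sets $I_k$. Let $\hat\Theta$ be the empirical distribution of the word pairs at distinct positions of a common document. It is unbiased for $\Theta=n^{-1}\Pi\Pi^\top$.

The variance bound for U-statistics shows that row $j$ of $\hat\Theta P^\top$ has variance $O(h_j/T)$, and that $P\hat\Theta P^\top$ has variance $O(1/T)$. The matrix $P\Theta P^\top$ has a bounded inverse, and
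$$\Theta P^\top(P\Theta P^\top)^{-1}=A\,\mathrm{diag}(\alpha)^{-1}.$$
Substitute $\hat\Theta$, take positive parts and normalize the columns. The resulting risk is $O(\sum_j\sqrt{h_j/T})=O(\sqrt{p/T})$.

It remains to show that the anchored MLE has worst-case risk at least of order $N^{-2}$ when $n\ge CpN^3$. By Proposition 2, there is a fixed model with $K$ anchor words, one further word with a positive row, weights of full rank, and $B>0$. Split that word into $p-K$ equally likely copies, which does not change $B$. Repeat the documents cyclically, which changes $B$ by $O(1/n)$. For $\kappa$ large the resulting model lies in $\mathcal P$ and has $B\ge1/\kappa$, so Theorem 4 applies. ∎

### D.3 Proof of Theorem 5

Define $G$ as above. The hypotheses imply $p\gtrsim\sqrt N$. Hence
$$n/\sqrt N\gtrsim\log^2M,\qquad \eta\lesssim1/(\sqrt N\log N),\qquad \Lambda\lesssim n\log N .$$
By (11), the corpus contains $O(T\bar\alpha)$ occurrences of anchor words.

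*Step 1: the fitted weights.* We have $\sum_{j\in J}b_ja_j^\top=\Sigma_A-\mathrm{diag}(\alpha)\succeq\mathbf I/(2\kappa)$. With probability $1-O(e^{-cN})$, a document therefore satisfies $\sum_{j\in J}X_jb_jb_j^\top\succeq c\mathbf I$. Call it *nondegenerate* in that case. Its log-likelihood is then strongly concave on the simplex, with modulus $cN$.

The gradient of the log-likelihood at $w=W_i$ has expected norm $O(\sqrt N+N\bar\alpha)=O(\sqrt N)$. Hence $\mathbb E|w^*-w|\lesssim N^{-1/2}$. By Bernstein's inequality, with probability $1-O(M^{-2})$,
$$\sum_i|w_i^*-W_i|+\#\{\text{degenerate documents}\}\lesssim n/\sqrt N. \tag{16}$$

*Step 2: enlarging the simplex gives $G\gtrsim n$.* Take a document with $w_k\le N^{-1/2}$. Put
$$\Phi(v)=\sum_{j\in J}Y_j\log(a_j^\top v),\qquad F=\sum_{j\in J}a_ja_j^\top/\pi_j .$$
Let $u\perp\mathbf 1$ satisfy $u^\top Fv=v_k$ for all $v\perp\mathbf 1$. Then $|u|\asymp1$.

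With probability $1-O(N^{-1/6})$, both $w^*-w$ and $N^{-1}\nabla^2\Phi(w)+F$ have norm at most $N^{-1/3}$. Taylor's formula then gives
$$u^\top\nabla\Phi(w^*)=u^\top\nabla\Phi(w)-N(w_k^*-w_k)+O(N^{1/3})\le u^\top\nabla\Phi(w)+2\sqrt N .$$
The variable $u^\top\nabla\Phi(w)$ is a sum of $N$ independent bounded terms, with mean $O(\sqrt N)$ and variance of order $N$. By the Berry–Esseen theorem, it is below $-3\sqrt N$ with probability at least $c$. By Hoeffding's inequality, with probability $1-O(M^{-2})$ at least $cn$ documents satisfy $u^\top\nabla\Phi(w^*)\le-\sqrt N$.

For these documents put $w^{**}=w^*-c_1u/\sqrt N$. For small $c_1$, this increases $\Phi$ by at least $c_1-Cc_1^2\ge c_1/2$. For all other documents put $w^{**}=w^*$. Choose $\delta\asymp N^{-1/2}$ that bounds every $|w^{**}-w^*|$, and define
$$w'=\frac{w^{**}+\delta\mathbf 1}{1+K\delta},\qquad a_j'=(1+K\delta)a_j-\delta h_j\mathbf 1\ \ (j\in J),\qquad a'_j=a_j\ \ (j\notin J).$$
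These factors are nonnegative and obey the anchor constraints. They satisfy
$$a_j'^\top w'=a_j^\top w^{**}\ \ (j\in J),\qquad w'\ge\frac{w^*}{1+K\delta},\qquad \mathbf 1^\top A'w'=1+O(\bar\alpha\delta).$$
Each occurrence of an anchor word loses at most $K\delta$. Thus $G\ge cn-CT\bar\alpha\delta\gtrsim n$ when $c_0$ is small.

*Step 3: an accurate estimator gains little.* Put $\Delta=\hat A-A$ and $\tau=\sqrt N\|\Delta\|_1$. We may assume $\tau\le1$. Let $e_i=\hat W_i-W_i$. Applying $U_0$ to the identity $Ae_i=\hat\Pi_i-\Pi_i-\Delta\hat W_i$ and using Lemma 10, we get
$$\sum_i|e_i|^2\lesssim n(\log N)/N .$$
The row means of $\hat W$ are therefore bounded below. By (3) and (11), $|\Delta_j|\lesssim h_j$, and so $\|\Delta\|^2\lesssim\|\Delta\|_1$.

Consider first an anchored MLE. Put $\varphi_j(v)=\Delta_j^\top v/a_j^\top v$. For an anchor word this is a constant. For $j\in J$ it is Lipschitz on the simplex, with constant $O(|\Delta_j|/h_j)$. By $\log(1+x)\le x$ and strong concavity,
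$$G\le\sum_{i,j}Y_{ji}\varphi_j(W_i)+C\sum_i|e_i|\sum_jY_{ji}\frac{|\Delta_j|}{h_j}-cN\sum_{i\text{ nondegenerate}}|\hat W_i-w_i^*|^2. \tag{17}$$

We have $\sum_j\Pi_{ji}\varphi_j(W_i)=\mathbf 1^\top\Delta W_i=0$. By (9), the first term of (17) is therefore $O(\|\Delta\|_1\sqrt{Tp\log M})=O(n\tau)$. By (10), the second term is at most a constant times
$$N\|\Delta\|_1\sum_i|e_i|+N\sqrt{\eta n}\,\|\Delta\|\Big(\sum_i|e_i|^2\Big)^{1/2}.$$
The last summand is $O(n\sqrt\tau)$. In the first summand use $|e_i|\le|\hat W_i-w_i^*|+|w_i^*-W_i|$. By (16), this summand and the negative term of (17) together are at most $Cn(\tau+\tau^2)$. Hence $G\lesssim n\sqrt\tau$, and Step 2 forces $\tau\gtrsim1$.

For an unconstrained MLE, set $\varphi_j=0$ for anchor words. For a document that contains an anchor word, compare $\ell_i(\hat\Pi_i)$ with $\ell_i(AW_i')$, where
$$W_i'=(1-1/N)\hat W_i+\mathbf 1/(KN).$$
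This costs $O(1)$ for all its words in $J$ together, and $O(\log N)$ for each occurrence of an anchor word. The vector $W_i'$ replaces $\hat W_i$ in the last term of (17), and it differs from $\hat W_i$ by $O(1/N)$. The centering of the first term of (17) changes by $O(T\bar\alpha)$. Therefore
$$G\lesssim n\sqrt\tau+T\bar\alpha\log N\le n(\sqrt\tau+c_0),$$
and again $\tau\gtrsim1$ for small $c_0$. ∎

### D.4 Proof of Proposition 6

Both estimators minimize $n^{-1}\sum_i\mathrm{KL}(X_i\,\|\,A'W'_i)$.

Consider the competitor whose $k$th topic gives mass $\alpha$ to word $k$ and mass $1-\alpha$ to word $K+k$, with weights $W'_{ki}=X_{ki}+X_{K+k,i}$. It obeys the anchor constraints. If $\xi_i$ is the share of anchor words in document $i$, its divergence is at most
$$-\xi_i\log\alpha-(1-\xi_i)\log(1-\alpha).$$
Since $\mathbb E\xi_i=\alpha$, the average of these bounds converges in probability to a number below $q/10$. The hypothesis also implies $\alpha\le1/5$.

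Call a document *narrow* if it has at most $K/2$ distinct words. Each document is narrow with probability at least $q$. This is clear for $N\le K/2$. Otherwise, the document repeats a single word with probability at least $\{(1-\alpha)/2\}^N\ge4^{-N}$.

Every true topic gives mass at least $(1-\alpha)/4\ge1/5$ to the words absent from a narrow document. Suppose that every fitted topic is within $\ell_1$ distance $1/5$ of a true topic. Then every mixture of fitted topics gives these words mass at least $1/10$. Each narrow document then has divergence at least $-\log(9/10)>1/10$. The average divergence is thus at least $q/10-o_{\mathbb P}(1)$, which contradicts optimality with probability tending to one. ∎
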